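# Permanent Kernels, Sinkhorn Plans and a Local Limit Theorem for Stable Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

The permanent kernel compares two clouds of $N$ points by summing the weights of all matchings between them. Entropic optimal transport is much cheaper to compute, but in general it determines this kernel only up to a factor $e^N$. We show that one determinant accounts for the missing factor, far beyond the dense regime in which this was known. For a doubly stochastic matrix $A$, with $J$ the matrix whose entries are all $1/N$, we prove that

$$\operatorname{per}A=\frac{N!}{N^N}\det(I+J-A^\top A)^{-1/2}\,e^{O(\varepsilon)},\qquad \varepsilon=\sum_{i,j}a_{ij}^3+\sum_jG_{jj}^2+N^{-1/3},$$

whenever $G=(I+J-A^\top A)^{-1}-I$ exists and $\varepsilon$ is below an absolute constant. Most entries may vanish and the spectral gap may tend to zero. The dependence on the cubic term is optimal. We obtain a closed form for the permanent kernel, with relative error $o(1)$, at temperatures that decrease polynomially in $N$, when the cost is Lipschitz and one of the clouds is evenly spread in a cube. We also obtain the asymptotic number of perfect matchings of every regular bipartite expander of degree $\gg\sqrt N$. These results follow from a local limit theorem for stable polynomials.

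## 1 Introduction

Kernels on clouds of points and on histograms should reflect the geometry of the underlying space. The Monge-Kantorovich distance does so, but its negative exponential is not positive definite in general. Cuturi [2007] restored positivity by summing over all transportation plans. For clouds $X,Y$ of $N$ points and a positive definite kernel $\kappa=e^{-T/t}$, this gives the permanent kernel

$$k_{\rm per}(X,Y)=\operatorname{per}[\kappa(x_i,y_j)].$$

Evaluating this kernel was the main obstacle identified in that work, whose experiments used twenty points per cloud. The same obstacle affects the kernels on histograms of [Cuturi, 2012].

Practice moved instead to entropic optimal transport [Cuturi, 2013], which rescales the Gram matrix into a doubly stochastic matrix $A$, the Sinkhorn plan. The permanent kernel equals the exponentiated entropic cost multiplied by $\operatorname{per}A$. This last factor can lie anywhere between $N!/N^N$ and $1$ [Linial *et al.*, 2000]. It can be estimated by sampling [Jerrum *et al.*, 2004; Chen *et al.*, 2026], or deterministically within $(1+\epsilon)^N$ [Dong and Jain, 2026], but these algorithms give no formula for it.

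A formula was found by McCullagh [2014]. He approximated $\operatorname{per}A$ by a determinant under moderate-deviation conditions, which keep the entries on the scale $1/N$ and the spectral gap away from zero. Related limits at fixed temperature appear in [Harchaoui *et al.*, 2024] and in a conjecture of Pal [2024], proved for block matrices by Ottolini and Starr [2026]; see also [Duan *et al.*, 2026]. Barvinok and Hartigan [2012] obtained Gaussian formulas of a similar kind for dense contingency tables. At fixed temperature each point interacts with a positive fraction of the other cloud. A kernel that resolves finer details as $N$ grows lies outside this regime, since its Sinkhorn plan concentrates on few entries and its gap closes.

We prove McCullagh's formula with an error bound that covers such plans. It allows, for instance, entries as large as $o(N^{-1/2})$ when the gap is bounded below, and it allows the gap to close. To our knowledge, no formula with relative error $o(1)$ was known in this generality.

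Our starting point is the proof of the van der Waerden bound by Gurvits [2008], which removes one variable at a time from a stable polynomial. We show that each removal acts on the Hessian almost as a step of Gaussian elimination. The theorem of Helton and Vinnikov [2007] controls the errors. Removing the variables in random order, as Kyng and Sachdeva [2016] do for Laplacian systems, makes these errors summable.

Section 2 states the formula for matrices, and Section 3 applies it to clouds and histograms. Section 4 proves it for stable polynomials. Section 5 discusses computation and the limits of the result.

## 2 Permanents of doubly stochastic matrices

Let $A=[a_{ij}]$ be an $N\times N$ doubly stochastic matrix with singular values $1=\sigma_1>\sigma_2\ge\dots\ge\sigma_N$, and let $J=\mathbf 1\mathbf 1^\top/N$. Define

$$Z(A)=\frac{N!}{N^N}\det(I+J-A^\top A)^{-1/2}=\frac{N!}{N^N}\prod_{l\ge2}(1-\sigma_l^2)^{-1/2},$$

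$$G=(I+J-A^\top A)^{-1}-I=\sum_{n\ge1}\big((A^\top A)^n-J\big).$$

Thus $G_{jj}$ counts the returns to $j$ of the Markov chain $A^\top A$, in excess of those expected at equilibrium.

**Theorem 1** *There are absolute constants $\varepsilon_0,C>0$ such that, if $A$ is doubly stochastic, $\sigma_2<1$ and*

$$\varepsilon(A)\overset{\rm def}{=}\sum_{i,j}a_{ij}^3+\sum_jG_{jj}^2+N^{-1/3}\le\varepsilon_0,$$

*then $|\log\operatorname{per}A-\log Z(A)|\le C\varepsilon(A)$.*

The proof is given in Section 4. Write $\gamma=1-\sigma_2^2$. Since $G_{jj}\le\gamma^{-1}\sum_ia_{ij}^2$ and $(\sum_ia_{ij}^2)^2\le\sum_ia_{ij}^3$, we have

$$\varepsilon(A)\le2\gamma^{-2}\sum_{i,j}a_{ij}^3+N^{-1/3}.\tag{1}$$

For example, let $A$ be the normalized biadjacency matrix of a $W$-regular bipartite graph. Then $\sum a_{ij}^3=N/W^2$. If $\gamma W/\sqrt N\to\infty$, the graph therefore has $(1+o(1))W^NZ(A)$ perfect matchings.

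The dependence on the cubic term cannot be improved. Take $A=\theta I+(1-\theta)J$ with $\theta=(\eta/N)^{1/3}$ and $\eta>0$ fixed. Expanding over the diagonal terms gives

$$\operatorname{per}A=\frac{N!}{N^N}(1-\theta)^N\sum_{n=0}^N\frac1{n!}\Big(\frac{N\theta}{1-\theta}\Big)^n=\frac{N!}{N^N}\exp\Big(\frac{N\theta^2}2+\frac{2\eta}3+o(1)\Big).$$

The determinant equals $(1-\theta^2)^{N-1}$. Hence $\varepsilon(A)\to\eta$, while $\log(\operatorname{per}A/Z(A))\to2\eta/3$.

## 3 Kernels on clouds of points and on histograms

Given clouds $X,Y$ of size $N$, a cost $T$ and a temperature $t$, let $K=[e^{-T(x_i,y_j)/t}]$. Let $A=\operatorname{diag}(u)K\operatorname{diag}(v)$ be its doubly stochastic scaling. This matrix attains the entropic cost

$$d_t(X,Y)=\min_P\ \langle P,T\rangle+t\sum_{i,j}p_{ij}\log p_{ij},$$

where $P$ ranges over doubly stochastic matrices. Hence $d_t=t\sum_i\log(u_iv_i)$ and $k_{\rm per}(X,Y)=e^{-d_t/t}\operatorname{per}A$.

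**Proposition 2** *Let $1/t\ge2$ be an integer, and let $T(x,y)$ be $1$-Lipschitz in $y\in[0,1)^D$. Cut $[0,1)^D$ into cubes of side $t$, and suppose that each contains between $W>0$ and $\nu W$ points of $Y$. Let $X$ be any cloud of the same size $N$. Put $g=1/t$ if $D=1$, $g=\log(1/t)$ if $D=2$, and $g=1$ if $D\ge3$. If*

$$\eta=\frac{g^2}{Nt^{2D}}+N^{-1/3}$$

*is small enough, then*

$$k_{\rm per}(X,Y)=e^{-d_t(X,Y)/t}\,Z(A)\,e^{O(\eta)}.$$

*All constants depend only on $D$ and $\nu$.*

*Proof.* Call $y,y'\in Y$ neighbors if their cubes coincide or share a face. By the Lipschitz condition, the corresponding columns of $K$ agree up to a bounded factor. So do those of $A$, since both sum to one. Rows also sum to one, so $a_{xy}\lesssim1/W$ and $\sum a_{xy}^3\lesssim N/W^2$. The matrix $B=A^\top A$ satisfies $B_{yz}\lesssim1/W$, and $B_{yz}\lesssim B_{y'z}$ for neighbors $y,y'$.

Let $f\perp\mathbf 1$, and put $Q(f)=f^\top(I-B)f$ and $n_y=\sum_zB_{yz}(f_y-f_z)^2$. Then $\sum_yn_y=2Q(f)$. For neighbors,

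$$(f_y-f_{y'})^2\le2\sum_zB_{yz}\big((f_y-f_z)^2+(f_{y'}-f_z)^2\big)\lesssim n_y+n_{y'}.$$

The sum over all pairs of neighbors is thus $O(WQ(f))$. Writing $\bar f$ for the averages of $f$ over cubes, we deduce

$$|f-\bar f|^2\lesssim Q(f),\qquad\sum_{a,a'\text{ adjacent}}(\bar f_a-\bar f_{a'})^2\lesssim Q(f)/W.$$

Effective resistances in the grid of cubes are $O(g)$ [Lyons and Peres, 2016, Chapter 2]. As $f\perp\mathbf1$, this gives $\max\bar f^{\,2}\lesssim gQ(f)/W$. Since $\sum_zB_{yz}^2\lesssim1/W$, we get $(Bf)_y^2\lesssim gQ(f)/W$. Consequently

$$G_{yy}=B_{yy}-\frac1N+\sup_{f\perp\mathbf1}\frac{(Bf)_y^2}{Q(f)}\lesssim\frac gW.$$

Finally $W\ge Nt^D/\nu$, so $\varepsilon(A)\lesssim\eta$ and Theorem 1 applies. ■

For $D\ge3$ the relative error vanishes as soon as $t\gg N^{-1/(2D)}$. In the plane, $t\gg N^{-1/4}\sqrt{\log N}$ suffices.

Now let $r,c$ be integral histograms with $d$ positive entries and sum $N$, and let $U(r,c)$ be the set of nonnegative integral tables with these margins. The Fisher-Yates kernel of [Cuturi, 2007] is

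$$k_{\varphi_0}(r,c)=\sum_{F\in U(r,c)}\frac{e^{-\langle F,T\rangle}}{\prod_{i,j}f_{ij}!}.$$

**Proposition 3** *Let $p_{ij}=u_ie^{-t_{ij}}v_j$ have margins $r,c$. Let $\sigma_l$ be the singular values of $[p_{ij}/\sqrt{r_ic_j}]$, and put $\gamma=1-\sigma_2^2$. If $\eta=\gamma^{-2}\sum_jc_j^{-1}+N^{-1/3}\le\varepsilon_0/2$, then*

$$k_{\varphi_0}(r,c)=\frac{N!}{N^N}\prod_i\frac{(r_i/u_i)^{r_i}}{r_i!}\prod_j\frac{(c_j/v_j)^{c_j}}{c_j!}\prod_{l\ge2}(1-\sigma_l^2)^{-1/2}\,e^{O(\eta)}.$$

*Proof.* Repeat row $i$ of $[e^{-t_{ij}}]$ $r_i$ times and column $j$ $c_j$ times. Grouping permutations by their tables shows that the resulting matrix has permanent $k_{\varphi_0}(r,c)\prod r_i!\prod c_j!$. Its doubly stochastic scaling has entries $p_{ij}/(r_ic_j)$, and its nonzero singular values are the nonzero $\sigma_l$. Since $p_{ij}\le r_i$, the cubes of these entries sum to at most $\sum_j1/c_j$. Apply (1) and Theorem 1. ■

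## 4 A local limit theorem for stable polynomials

Call a polynomial $p$ *admissible of order $k$* if it is homogeneous of degree $k$ in $k$ variables, has nonnegative coefficients, satisfies $p(\mathbf1)=1$, and does not vanish when all variables have positive real part. Write $[p]$ for its coefficient of $z_1\cdots z_k$.

Define symmetric multilinear forms on $\mathbb R^k$ by

$$\tau(f_1,\dots,f_n)=\frac{(-1)^{n-1}}{(n-1)!}\,D^n\log p(\mathbf1)[f_1,\dots,f_n].$$

Euler's identity gives

$$\sum_j\tau(e_j,f_1,\dots,f_n)=\tau(f_1,\dots,f_n).\tag{2}$$

We put

$$\mu_j=\tau(e_j),\quad q_j=\tau(e_j,e_j),\quad s_j=\tau(e_j,e_j,e_j),\quad S=\sum_js_j,\quad b=\mu-\mathbf1.$$

Note that $\sum_jb_j=0$. Let $f^\circ=f-(\mu\cdot f/k)\mathbf1$ and $V(f)=\tau(f^\circ,f^\circ)$. We identify quadratic forms with their matrices, so that $V\mathbf1=0$ and $(Vf)_j=\tau(e_j,f^\circ)$. When $V\prec I$, set

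$$G=(I-V)^{-1}-I,\qquad\Delta(p)=\log[p]-\log\frac{k!}{k^k}+\frac12\log\det(I-V).$$

**Theorem 4** *There are absolute constants $\varepsilon_0,C>0$ with the following property. If $p$ is admissible of order $N$, with $b=0$, $V\prec I$ and*

$$\varepsilon=S+\sum_jG_{jj}^2+N^{-1/3}\le\varepsilon_0,$$

*then $|\Delta(p)|\le C\varepsilon$.*

Theorem 1 is the case $p(z)=\prod_i(Az)_i$, for which $[p]=\operatorname{per}A$, $V=A^\top A-J$ and $S=\sum a_{ij}^3$. We establish Theorem 4 through four lemmas. From now on, all implied constants are absolute.

**Lemma 5 (Helton, Vinnikov)** *Let $p$ be admissible of order $k$, and let $f,f'\in\mathbb R^k$. There are real symmetric $k\times k$ matrices $F,F'$ such that*

$$p(x_0\mathbf1+x_1f+x_2f')=\det(x_0I+x_1F+x_2F').$$

Indeed, by homogeneity and the nonvanishing condition, the left side has only real roots in $x_0$ when $x_1,x_2$ are real. Every such ternary form that equals $1$ at $(1,0,0)$ has this representation [Helton and Vinnikov, 2007; Lewis *et al.*, 2005].

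On the span of $\mathbf1,f,f'$, the form $\tau$ is therefore the trace of the product of the corresponding matrices, averaged over their orderings. In particular $0\preceq V\preceq G$, and

$$\tfrac13\operatorname{tr}F^2F'^2\le\tau(f,f,f',f')\le\operatorname{tr}F^2F'^2.\tag{3}$$

We write $\Lambda$ for the matrix corresponding to $e_j$. Its eigenvalues $\lambda_i$ lie in $[0,1]$, because $p(\mathbf1+\theta e_j)>0$ for $\theta>-1$. Their first three power sums are $\mu_j,q_j,s_j$, and

$$\delta_j\overset{\rm def}{=}V_{jj}=\sum_i(\lambda_i-\mu_j/k)^2\le G_{jj}.$$

The form $Q=I-\mathbf1\mathbf1^\top/k-V$ is positive definite on $\mathbb R^k/\mathbb R\mathbf1$. On linear forms that vanish at $\mathbf1$, its dual norm is $\|\ell\|^2=\ell^\top(I+G)\ell$. We write $\langle\cdot,\cdot\rangle$ for the associated inner product and $|\cdot|$ for the Euclidean norm. For $x\ne y$ put

$$\rho_{xy}=\|e_x-e_y\|^2-2=G_{xx}+G_{yy}-2G_{xy}.$$

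We will follow $S$ and the three quantities

$$\mathcal E=\|b\|^2,\qquad\Gamma=\frac1{k-1}\sum_{x\ne y}\rho_{xy}^2,\qquad\Xi=\min(S,k\Gamma).$$

The sum is over ordered pairs, and $\Gamma=0$ when $k=1$. From $G\succeq0$ and $G\mathbf1=0$ we get

$$\sum_jG_{jj}^2\le\Gamma\le32\sum_jG_{jj}^2,\qquad(\operatorname{tr}G)^2\le k\Gamma.$$

Call $p$ *tame* if $k\ge2$, $V\prec I$ and $\mathcal E,\Gamma,\Xi\le c_0$, where $c_0$ is a sufficiently small absolute constant. For tame $p$,

$$\tfrac12\le\mu_j\le\tfrac32,\qquad\max_i\lambda_i\le\mu_j/k+c_0^{1/4}\le\tfrac23,\qquad S\lesssim1.$$

For the last bound, either $S\le c_0$, or $k\Gamma\le c_0$ and $S\le\sum_jq_j\le\operatorname{tr}G+|\mu|^2/k$.

Finally, we introduce the positive semidefinite forms

$$H_j(f)=\tau(e_j,f^\circ,f^\circ),\qquad\bar H_j(f)=H_j(f)-\frac{(Vf)_j^2}{\mu_j},\qquad L_j(f)=\tau(e_j,e_j,f^\circ,f^\circ).$$

Let $\xi$ be a centered Gaussian vector with covariance $I+G$. By (2), $\sum_jH_j=V$, and so $\sum_j\mathbb EH_j(\xi)=\operatorname{tr}G$.

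**Lemma 6** *If $p$ is tame, then*

$$\Theta\overset{\rm def}{=}\mathbb E\,\tau(\xi^\circ,\xi^\circ,\xi^\circ,\xi^\circ)\lesssim\Gamma+\Xi,\qquad\sum_j\bar H_j(f)\lesssim\min(1,\operatorname{tr}G)\,Q(f).$$

*Moreover $\sum_j(\mathbb EH_j(\xi))^2\lesssim\Theta$ and $\sum_j\mathbb EL_j(\xi)\le\sqrt{S\Theta}$.*

*Proof.* Write $\tau_4(f)=\tau(f,f,f,f)$. By Lemma 5, $\tau_4^{1/4}$ is a seminorm and $\tau_4(f^\circ)\le16\tau_4(f)$. Hölder's inequality and (2) give

$$\tau_4(f)=\sum_yf_y\tau(e_y,f,f,f)\le\sum_y|f_y|\mu_y^{1/4}\tau(e_y,f,f,f,f)^{3/4}\le\Big(\sum_y\mu_yf_y^4\Big)^{1/4}\tau_4(f)^{3/4}.$$

Split $\xi=\xi_0+\xi_1$ into Gaussian vectors with covariances $I$ and $G$. The last inequality yields $\mathbb E\tau_4(\xi_1)\lesssim\Gamma$.

For positive semidefinite matrices, expansion in their eigenbases shows that $2\operatorname{tr}\Lambda^2\Lambda'^2\le\operatorname{tr}\Lambda^3\Lambda'+\operatorname{tr}\Lambda\Lambda'^3$. With (2) and (3), this gives

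$$\mathbb E\tau_4(\xi_0)=3\sum_{x,y}\tau(e_x,e_x,e_y,e_y)\le3S.$$

By (3) we also have $\mathbb E\tau_4(\xi_0^\circ)\le3\sum_{x,y}\delta_x\delta_y\le3k\Gamma$. This proves the bound on $\Theta$.

The last two claims follow from (2) and the Cauchy-Schwarz inequalities

$$H_j(f)^2\le\mu_j\,\tau(e_j,f^\circ,f^\circ,f^\circ,f^\circ),\qquad L_j(f)^2\le s_j\,\tau(e_j,f^\circ,f^\circ,f^\circ,f^\circ).$$

It remains to bound $\sum_j\bar H_j$. First, $\sum_j\bar H_j\preceq V\preceq(\operatorname{tr}G)Q$. Next take $f\perp\mathbf1$. Expanding $\sum_j(\mu_jf^\circ_j-(Vf)_j)^2/\mu_j\ge0$ gives

$$\sum_j\bar H_j(f)\le\sum_j\mu_j(f_j^\circ)^2-V(f)\le\sum_j\mu_jf_j^2-V(f)=Q(f)+\sum_jb_jf_j^2.$$

Now $f=Qf+Vf$, where $|Qf|^2\le Q(f)$ and $(Vf)_j^2\le G_{jj}Q(f)$. The last sum is therefore at most $2|b|(1+\sqrt\Gamma)Q(f)\le Q(f)$. ■

We now remove the variable $z_j$. Let $p'$ be $\partial_jp|_{z_j=0}$, divided by its value $\pi_j$ at $\mathbf1$. Differentiation and specialization at zero preserve the nonvanishing condition unless they give the zero polynomial [Gurvits, 2008]. Hence $p'$ is admissible of order $k-1$ when $\pi_j>0$, and $[p]=\pi_j[p']$. Primes now denote quantities attached to $p'$.

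Let $\mathcal H_j$ be the subspace of $\mathbb R^k/\mathbb R\mathbf1$ on which $(Qf)_j=0$. Deleting the coordinate $j$ identifies $\mathcal H_j$ with $\mathbb R^{k-1}/\mathbb R\mathbf1$. Under this identification, the restriction of $Q$ is its Schur complement.

**Lemma 7** *Let $p$ be tame, and put $\alpha_j=|b_j|+q_j$ and $\eta_j=|b_j|+\sqrt{s_j}$.*

*(a) We have $\pi_j>0$ and*

$$\log\pi_j=(k-1)\log(1-1/k)+\delta_j/2+O\big(b_j^2+\delta_j^2+\delta_j/k+\min(s_j,\delta_j^{3/2})\big).$$

*(b) On $\mathcal H_j$ we have $b'=b+\beta_j+\psi_j$, where $\beta_j,\psi_j$ are linear forms on $\mathbb R^k/\mathbb R\mathbf1$ with*

$$\beta_j(f)^2\lesssim\min(s_j,\delta_j)\bar H_j(f),\qquad\|\psi_j\|\lesssim\alpha_j\big(\sqrt{\mathcal E}/k+|b_j|\big).$$

*(c) On $\mathcal H_j$ we have $|Q'(f)-Q(f)|\le\Pi_j(f)$, where*

$$\Pi_j(f)=C\big[(\eta_j+k^{-3/4})H_j(f)+L_j(f)+k^{-5/4}(b\cdot f)^2\big].$$

*(d) For $y\ne j$,*

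$$|s'_y-s_y|\lesssim|b_j|\,\tau(e_j,e_y,e_y,e_y)+(q_j+q_y)\,\tau(e_j,e_y,e_y).$$

*Proof.* For (a), note that

$$\pi_j=\prod_i(1-\lambda_i)\sum_i\frac{\lambda_i}{1-\lambda_i}>0.$$

Expand around the mean $\bar\lambda=\mu_j/k$, using $\sum_i|\lambda_i-\bar\lambda|^3\le\min(2s_j,\delta_j^{3/2})$. Up to the stated error,

$$\log\pi_j=\log\mu_j+(k-1)\log(1-\mu_j/k)+\frac{\delta_j}{(1-\bar\lambda)^2}\Big(\frac1{\mu_j}-\frac12\Big).$$

The sum of the first two terms is stationary at $\mu_j=1$, and (a) follows.

For the other parts, define $\chi$ by

$$\log p'\big((z_y)_{y\ne j}\big)=\log p(z)-\log z_j+\chi(z)-\log\pi_j.\tag{4}$$

This function is homogeneous of degree zero. Let $\chi_n(f)$ be the $n$-th derivative of $\chi(\mathbf1+\theta f)$ at $\theta=0$.

Suppose first that $f_j=0$, and take $F,\Lambda$ from Lemma 5. Put

$$u_n(\theta)=\operatorname{tr}\big((I+\theta F)^{-1}\Lambda\big)^n,\qquad U=\sum_{n\ge1}u_n.$$

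The formula for $\pi_j$, applied at the point $\mathbf1+\theta f$, reads

$$\chi(\mathbf1+\theta f)=\log U-U+\sum_{n\ge2}(1-1/n)u_n.\tag{5}$$

We have $1/2\le U(0)\lesssim1$ and $|U(0)-1|\lesssim\alpha_j$. For $l\le3$, the $l$-th derivative of $u_n$ at zero is a signed sum of $O(n^l)$ traces of words with $n$ letters $\Lambda$ and $l$ letters $F$. Since $\Lambda\preceq\frac23I$, the differentiated series converge geometrically. Using $0\le\operatorname{tr}\Lambda^iF\Lambda^{i'}F\le\operatorname{tr}\Lambda^{i+i'}F^2$, we obtain

$$\chi_1(f)=-\operatorname{tr}\Lambda\phi(\Lambda)F,\qquad\phi(\lambda)=\frac{\lambda+U(0)^{-1}-1}{(1-\lambda)^2},\tag{6}$$

$$|\chi_2(f)|\lesssim\alpha_j\operatorname{tr}\Lambda F^2+\operatorname{tr}\Lambda^2F^2+(\operatorname{tr}\Lambda F)^2.\tag{7}$$

For (d), take $f=e_y$, so that $0\preceq F\preceq I$ and $2(s_y'-s_y)=\chi_3(e_y)$. A word with three letters $F$ and $n\ge2$ letters $\Lambda$ has trace bounded in absolute value by

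$$\|\Lambda\|_{\rm op}^{n-1}\|F\|_{\rm op}\operatorname{tr}\Lambda F^2\le(2/3)^{n-2}(q_j+q_y)\operatorname{tr}\Lambda F^2.$$

The first two derivatives of $U$ are $O(\operatorname{tr}\Lambda F)$ and $O(\operatorname{tr}\Lambda F^2)$. Also $\operatorname{tr}\Lambda F\le q_j+q_y$ and $(\operatorname{tr}\Lambda F)^2\le\mu_j\operatorname{tr}\Lambda F^2$. Differentiating (5) three times thus gives

$$|\chi_3(e_y)|\lesssim\alpha_j\operatorname{tr}\Lambda F^3+(q_j+q_y)\operatorname{tr}\Lambda F^2,$$

which implies (d).

For (b) and (c), let $f\in\mathcal H_j$, represented so that $\mu\cdot f=0$. Put

$$a=f_j,\qquad m=b\cdot f/k,\qquad v=(Vf)_j=\operatorname{tr}\Lambda F.$$

The coordinates of $f$ have mean $-m$, so the condition $(Qf)_j=0$ says that $a=v-m$. Also $v^2\le\mu_jH_j(f)$. Formulas (6) and (7) apply to $\tilde f=f-a\mathbf1$, whose matrix $\tilde F=F-aI$ satisfies $\operatorname{tr}\Lambda\tilde F=\mu_jm-b_jv$. By homogeneity,

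$$\chi_1(f)=\chi_1(\tilde f),\qquad\chi_2(f)=\chi_2(\tilde f)-2a\chi_1(f).$$

Differentiating (4) once gives $b'\cdot f=b\cdot f+\chi_1(f)$. Let $\bar\phi=\operatorname{tr}\Lambda\phi(\Lambda)/\mu_j=O(\alpha_j)$. By (6), $\chi_1=\beta_j+\psi_j$ on $\mathcal H_j$, where

$$\beta_j(f)=-\operatorname{tr}\Lambda(\phi(\Lambda)-\bar\phi)F,\qquad\psi_j(f)=-\bar\phi\,\big(\mu_j\,b\cdot f/k-b_j(Vf)_j\big).$$

Both expressions vanish at $\mathbf1$ and are linear on all of $\mathbb R^k$, the first being a convergent combination of the forms $\tau(e_j,\dots,e_j,f)$. The bound on $\psi_j$ follows from $\|Ve_j\|^2\le G_{jj}\le1$. The function $\phi$ has bounded derivative on $[0,2/3]$, so Cauchy-Schwarz gives

$$\beta_j(f)^2\lesssim\operatorname{tr}\Lambda(\Lambda-\lambda)^2\cdot\bar H_j(f)$$

for every $\lambda$ in this interval. The choices $\lambda=0$ and $\lambda=\bar\lambda$ prove (b).

Differentiating (4) twice gives

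$$V'(f)=V(f)-a^2-\chi_2(f)-\frac{(\chi_1(f)-a)^2}{k-1}.$$

Deleting the coordinate $j$ lowers the centered sum of squares of $f$ by $\frac k{k-1}v^2$. Hence

$$Q'(f)-Q(f)=\frac k{k-1}(m^2-2vm)+\chi_2(f)+\frac{\chi_1(f)^2-2a\chi_1(f)}{k-1}.$$

We have $q_j\lesssim\sqrt{s_j}$, $a^2\lesssim H_j(f)+m^2$ and $|\chi_1(f)|\lesssim\eta_j(\sqrt{H_j(f)}+|m|)$. By (7) and (3), the last two terms are therefore $O(\eta_jH_j(f)+L_j(f)+m^2)$. Finally $2|vm|\le k^{-3/4}v^2+k^{3/4}m^2$, which proves (c). ■

**Lemma 8** *Let $p$ be tame and put*

$$\Omega=\Gamma+\Xi+\sqrt{S(\Gamma+\Xi)}+k^{-1/4}(\sqrt\Gamma+\mathcal E).$$

*Then $V'\prec I$ for every $j$. When $j$ is uniformly random,*

$$\mathbb E|\Delta(p)-\Delta(p')|\le C(|b|^2+\Omega)/k,\tag{8}$$

$$\mathbb E\Gamma'\le\big(1-\tfrac3{4k}+Ck^{-7/4}\big)\Gamma+C\mathcal E^2k^{-3/2},\tag{9}$$

$$\mathbb ES'\le\big(1-\tfrac1{2k}\big)S+C(\Gamma+1/k)/k,\tag{10}$$

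$$\mathbb E\mathcal E'\le(1+Ck^{-2})\mathcal E-\frac{|b|^2}{8k}+\frac Ck\big(\sqrt{\mathcal E\Xi}+\Xi+\mathcal E\Omega\big).\tag{11}$$

In (8), the difference $\log[p]-\log[p']$ is understood as $\log\pi_j$.

*Proof.* Let $w_j$ be the trace of $\Pi_j$ relative to $Q$, that is, the mean of $\Pi_j(\xi)$. Lemma 6 gives

$$\sum_jw_j\lesssim(|b|+\sqrt S)\sqrt\Theta+k^{-3/4}\operatorname{tr}G+k^{-1/4}\mathcal E\lesssim|b|^2+\Omega\lesssim\sqrt{c_0}.\tag{12}$$

In particular $w_j\le1/2$. By Lemma 7(c), $Q'$ is positive definite on $\mathcal H_j$, so $V'\prec I$. The log-determinants of $Q'$ and $Q$ on $\mathcal H_j$ differ by at most $2w_j$. Furthermore, if a linear form $\ell$ on $\mathcal H_j$ is represented with respect to $Q$ by $\ell^*\in\mathcal H_j$, then

$$\|\ell\|'^2\le Q(\ell^*)+2\Pi_j(\ell^*)\le(1+2w_j)Q(\ell^*).\tag{13}$$

*Proof of (8).* Every principal minor of $Q$ of size $k-1$ equals $\det(I-V)/k$, and $Q_{jj}=1-1/k-\delta_j$. Schur's formula gives

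$$\log\det(I-V)=\log\Big(1-\frac{k\delta_j}{k-1}\Big)+\log\det(I-V')+O(w_j).$$

The ratio of $k!/k^k$ to $(k-1)!/(k-1)^{k-1}$ is $(1-1/k)^{k-1}$. Both main terms of Lemma 7(a) therefore cancel in $\Delta(p)-\Delta(p')$. To sum the errors over $j$, use (12) together with $\sum_j\delta_j/k\le\sqrt{\Gamma/k}$ and

$$\sum_j\delta_j^{3/2}\le k^{1/4}\Gamma^{3/4}\le k\Gamma+\sqrt{\Gamma/k}.$$

The latter gives $\sum_j\min(s_j,\delta_j^{3/2})\le\Xi+\sqrt{\Gamma/k}$.

*Proof of (9).* We may assume $k\ge3$. For distinct $x,y\ne j$, the form $e=e_x-e_y$ is represented by $e+Ge\in\mathcal H_j$. By (13),

$$0\le\rho'_{xy}\le\rho_{xy}+4\Pi_j(e)+4\Pi_j(Ge).$$

Here $\Pi_j(Ge)\le w_j\rho_{xy}$. Since $L_j\preceq(\max_i\lambda_i)H_j$ and $\sqrt{s_j}\lesssim\max_i\lambda_i$,

$$\Pi_j(e)\lesssim(c_0^{1/4}+k^{-3/4})H_j(e)+k^{-5/4}(b_x^2+b_y^2).$$

Also $\sum_jH_j(e)=V(e)\le\rho_{xy}$. Hence there are $\zeta_{jxy}\ge0$ such that

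$$\rho'_{xy}\le(1+\zeta_{jxy})\rho_{xy}+Ck^{-5/4}(b_x^2+b_y^2),\qquad\sum_j\zeta_{jxy}\lesssim c_0^{1/4}+k^{-3/4}.$$

Square this using $(x_1+x_2)^2\le(1+\frac1{10k})x_1^2+11kx_2^2$. Each pair survives for $k-2$ choices of $j$, so

$$\mathbb E\Gamma'\le\Big(1+\frac1{10k}\Big)\Big(1-\frac1k+\frac{C(c_0^{1/4}+k^{-3/4})}k\Big)\Gamma+Ck^{-3/2}\sum_xb_x^4.$$

For small $c_0$ this gives (9).

*Proof of (10).* By (2) and Cauchy-Schwarz,

$$\sum_{j,y}q_y\tau(e_j,e_y,e_y)=\sum_yq_y^2,$$

$$\sum_{j,y}q_j\tau(e_j,e_y,e_y)\le\sum_{j,y}q_j\sqrt{\tau(e_j,e_y)\,\tau(e_j,e_y,e_y,e_y)}\le\Big(S\sum_j\mu_jq_j^2\Big)^{1/2}.$$

Moreover $\sum_jq_j^2\lesssim\Gamma+1/k$. Lemma 7(d) thus yields $\sum_j\sum_{y\ne j}|s'_y-s_y|\le S/2+C(\Gamma+1/k)$. Deleting $s_j$ subtracts $S/k$ on average, and (10) follows.

*Proof of (11).* Put $h=\beta_j+\psi_j$. Since $\mathcal H_j$ is the $Q$-orthogonal complement of $e_j$, the squared norm of $b+h$ restricted to it is

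$$\|b+h\|^2-\frac{(b_j+h(e_j))^2}{Q_{jj}}\le\mathcal E+2\langle b,h\rangle+2\|h\|^2-\frac{b_j^2}2.$$

We have $\|\psi_j\|\lesssim\sqrt{\mathcal E}$ and $\alpha_j\lesssim|b_j|+\delta_j+1/k$. By Lemma 7(b), the contribution of $\psi_j$ is at most

$$C\sqrt{\mathcal E}\,\|\psi_j\|\le b_j^2/4+C\mathcal E(\delta_j^2+k^{-2}).$$

With (13), we obtain

$$\mathcal E'\le\mathcal E-b_j^2/4+2\langle b,\beta_j\rangle+C\|\beta_j\|^2+C\mathcal E(\delta_j^2+k^{-2}+w_j).$$

Now $\langle b,\beta_j\rangle=\beta_j(b+Gb)$ and $Q(b+Gb)=\mathcal E$. Lemmas 6 and 7(b) give

$$\Big(\sum_j|\langle b,\beta_j\rangle|\Big)^2\lesssim\min(S,\operatorname{tr}G)\min(1,\operatorname{tr}G)\,\mathcal E\le\Xi\mathcal E.$$

Similarly, $\|\beta_j\|^2$ is the mean of $\beta_j(\xi)^2$, and the mean of $H_j(\xi)$ is $O(\min(1,\operatorname{tr}G))$. Thus $\sum_j\|\beta_j\|^2\lesssim\Xi$. Average over $j$ and apply (12). The resulting term $C\mathcal E|b|^2/k$ is at most $|b|^2/(8k)$, which proves (11). ■

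*Proof of Theorem 4.* Let $M$ be a large constant, fixed below, and take $\varepsilon_0$ small in terms of $M$. Implied constants do not depend on $M$. Remove uniformly random variables one at a time. Stop at order $1$, or earlier if one of the following conditions fails at the current order $k$:

$$\mathcal E_k\le M\varepsilon,\qquad\Gamma_k\le\varepsilon^{1/2},\qquad S_k\le\varepsilon^{1/8}\ \text{ if }k\ge\varepsilon^{-1/4}.\tag{14}$$

These conditions imply $\Xi_k\le\varepsilon^{1/8}$, so Lemma 8 applies at every step taken. Write $\mathbb E_k$ for the expectation restricted to the event that order $k$ is reached.

Initially $\mathcal E=0$, $\Gamma\le32\varepsilon$ and $S\le\varepsilon$. Iterating (9) and then (10) gives

$$\mathbb E_k\Gamma_k\lesssim\varepsilon(k/N)^{3/4}+M^2\varepsilon^2k^{-1/2},$$

$$\mathbb E_kS_k\lesssim\varepsilon(k/N)^{1/2}+M^2\varepsilon^2k^{-1/2}+1/k.$$

For $k>1/\varepsilon$ we use $\Xi_k\le S_k$. For $k\le1/\varepsilon$, the inequality $N\ge\varepsilon^{-3}$ gives $\mathbb E_k\Gamma_k\lesssim M^2\varepsilon^2k^{-1/2}$. In this range we therefore have

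$$\mathbb E_k\Xi_k\lesssim M^2\varepsilon^2k^{1/2},\qquad\mathbb E_k\sqrt{S_k(\Gamma_k+\Xi_k)}\lesssim M\varepsilon k^{-1/4}.$$

For every $k$, the same inequality gives

$$k^{-1/4}\,\mathbb E_k\sqrt{\Gamma_k}\lesssim\varepsilon(k/N)^{1/8}+M\varepsilon k^{-1/2}.$$

Summing over the steps taken, we conclude that

$$\mathbb E\sum_k\frac{\sqrt{\Xi_k}}k\lesssim\sqrt\varepsilon,\qquad\mathbb E\sum_k\frac{\Gamma_k+\Xi_k}k\lesssim\varepsilon,\qquad\mathbb E\sum_k\frac{\Omega_k}k\lesssim M\varepsilon.\tag{15}$$

Freeze all quantities when the process stops. The product $\prod_k(1+Ck^{-2})$ is bounded, so (11), (14) and (15) give

$$\mathbb E\,\mathcal E_{\rm final}+\mathbb E\sum_k\frac{|b^{(k)}|^2}k\lesssim\sqrt M\,\varepsilon+M^2\varepsilon^2\lesssim\sqrt M\,\varepsilon,\tag{16}$$

where $b^{(k)}$ is the value of $b$ at order $k$. By Markov's inequality, the first condition of (14) stops the process with probability $O(M^{-1/2})$.

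Likewise, (9) gives $\mathbb E\Gamma_{\rm final}\lesssim\varepsilon$, so the second condition stops it with probability $O(\varepsilon^{1/2})$. By (10), the frozen value of $S$ at order $\lceil\varepsilon^{-1/4}\rceil$ has mean $O(\varepsilon^{1/4})$, so the third stops it with probability $O(\varepsilon^{1/8})$.

Choose $M$, and then $\varepsilon_0$, so that order $1$ is reached with probability at least $1/2$. The only admissible polynomial of order $1$ is $z$, and $\Delta(z)=0$. On this event, $[p]$ is a product of positive numbers $\pi_j$, and the deterministic number $\Delta(p)$ is the sum of the increments. By (8), (15) and (16),

$$\tfrac12|\Delta(p)|\le C\,\mathbb E\sum_k\frac{|b^{(k)}|^2+\Omega_k}k\lesssim M\varepsilon.\qquad■$$

## 5 Discussion

### 5.1 Computational issues

Once the Sinkhorn plan is known, both $Z(A)$ and the error parameter $\varepsilon(A)$ take $O(N^3)$ arithmetic operations to compute. For histograms, the formula of Proposition 3 needs only a determinant of size $d$. The accuracy is determined by the instance and cannot be tuned, and we have not made the absolute constants explicit.

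Suppose that both $X$ and $Y$ are evenly spread as in Proposition 2, with $\eta$ small. Write $D_{XY}=\det(I+J-A^\top A)$ for the plan between them. The normalized permanent kernel is then

$$\frac{k_{\rm per}(X,Y)}{\sqrt{k_{\rm per}(X,X)\,k_{\rm per}(Y,Y)}}=\exp\Big(-\frac{2d_t(X,Y)-d_t(X,X)-d_t(Y,Y)}{2t}\Big)\frac{(D_{XX}D_{YY})^{1/4}}{D_{XY}^{1/2}}\,e^{O(\eta)}.$$

The exponent is $-N/t$ times the Sinkhorn divergence between the empirical measures [Feydy *et al.*, 2019]. In this regime, the determinants turn the exponentiated Sinkhorn divergence into a positive definite kernel, up to a relative error $O(\eta)$ in each entry.

### 5.2 Scope

Theorem 4 also applies to mixed discriminants. Take $p(z)=\det\sum_jz_jA_j$, where the $N$ matrices $A_j$ are positive semidefinite of size $N$, have unit trace and sum to $I$. Then $V=[\operatorname{tr}A_iA_j]-J$ and $S=\sum_j\operatorname{tr}A_j^3$.

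Of the three terms in $\varepsilon$, we have shown optimality only for the cubic one. The term $N^{-1/3}$ comes from our treatment of the last steps of the elimination, and we do not expect it to be optimal. We also leave open whether $|\log\operatorname{per}A-\log Z(A)|\le C\varepsilon(A)$ remains true when $\varepsilon(A)$ is large.
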